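# Randomization and simplification in repeated games: a folk theorem for minimal automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abreu and Rubinstein showed that the folk theorem fails when two players use deterministic automata and break payoff ties in favor of fewer states. We keep their preferences and their equilibrium concept, and allow the automata to randomize. Suppose that each player has at least three actions, or that the players' favorite action pairs coincide or differ in both coordinates, as in the prisoner's dilemma. Then every interior point of the set of feasible and individually rational payoffs is an equilibrium payoff, both under the long-run average and under sufficiently patient discounting. The equilibrium automata observe both actions, randomize only in selecting actions, and form a subgame perfect pair. For the remaining two-player games we determine, up to boundary points and stage-game equilibria, the payoffs that patient discounting players can obtain with automata whose transitions are deterministic.

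*JEL classification:* C72; C73

*Keywords:* Repeated games; Automata; Randomization; Complexity costs; Folk theorem

## 1. Introduction

Abreu and Rubinstein [2] discovered that the slightest taste for simplicity can destroy the folk theorem. If two players implement their strategies by deterministic automata, and each prefers fewer states when payoffs are tied, then in equilibrium their actions are in one-to-one correspondence. In a $2\times2$ game only the two diagonals of the payoff matrix survive. Is this a consequence of simplicity, or of the requirement that simple plans be deterministic?

We reach two conclusions. First, in a broad class of two-player games, including all those with at least three actions per player, randomization brings the folk theorem back (Theorem 1). No change in the preferences or in the solution concept is needed. Each player's automaton is a best response among all strategies, and every smaller automaton earns strictly less.

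Second, when a player has only two actions, simplicity may still rule out some payoffs. For discounted games and automata with deterministic transitions, we identify the restriction (Theorem 2).

The question is suggested by Kalai and Solan [10], who study a single decision-maker restricted to automata of bounded size. They divide a plan into an *action selection* rule and a *behavior modification* rule. When actions affect neither the signals nor the environment, they show that randomization can be useful only in the second rule, and they observe that this fails with two decision-makers. Our equilibria randomize only in the first rule.

Two earlier routes lead around the result of [2]. Kalai and Neme [9] change the solution concept by imposing a degree of subgame perfection. Hernández and Solan [7], the closest work, make two changes at once: memory has a positive cost, and each player draws a deterministic automaton from a lottery. They prove a folk theorem for the long-run average, relative to the minmax values in pure actions, in the limit as the cost vanishes. In their construction a player is kept from exploiting his opponent by the cost of the memory that this would take. They leave open whether punishments can use mixed actions.

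In our equilibria no amount of memory yields a gain. Payoffs are attained exactly, discounting is covered, and individual rationality refers to mixed actions. The results are not formally nested, since [7] uses a different form of randomization and also covers boundary payoffs and all two-player games.

The model is as follows. Player $i\in\{1,2\}$ has a finite set $A_i$ of at least two actions, and $j$ denotes his opponent. Write $A=A_1\times A_2$, and let $u=(u_1,u_2):A\to\mathbb R^2$ be the payoff function, extended to mixed actions. Set

$$
m_i=\min_{\alpha_j\in\Delta(A_j)}\max_{a_i\in A_i}u_i(a_i,\alpha_j),\qquad
V=\{v\in\operatorname{conv}u(A): v_1\ge m_1,\ v_2\ge m_2\}.
$$

The game is repeated with perfect monitoring. For $0<\delta<1$, a player's payoff is $(1-\delta)\sum_{t\ge0}\delta^t\,\mathbf E u_i(a^t)$. We use $\delta=1$ to denote the upper limit of the expected average payoffs.

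An *automaton* of player $i$ consists of the following.

- A finite set $S$ of states, one of which is initial. The *size* of the automaton is $|S|$.
- An action selection rule $S\to\Delta(A_i)$.
- A transition rule $S\times A\to\Delta(S)$.

As in [11], the input is the pair of actions just played. An automaton is a *deterministic-transition* automaton if its transition rule is deterministic. If both rules are deterministic, the player's own action is a redundant input, and we obtain the machines of [2].

A pair of automata is an *equilibrium* if neither player has an automaton that earns more, or a smaller automaton that earns the same. Equilibrium payoffs lie in $V$, since one state suffices to guarantee $m_i$.

**Example 1** (The prisoner's dilemma).

| | $C$ | $D$ |
|---|---|---|
| $C$ | $3,3$ | $0,4$ |
| $D$ | $4,0$ | $1,1$ |

Suppose that deterministic automata play $(C,C)$ in one period and $(C,D)$ in another. Player 1 can use a single state for both periods, and let his opponent's action tell him how to continue. This is the idea behind [2]. It confines equilibrium payoffs to the segment from $(1,1)$ to $(3,3)$ and the segment from $(4,0)$ to $(0,4)$.

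If the opponent's action is random, it no longer identifies the period. But randomization creates a new difficulty: a player who mixes is indifferent, and can use his indifference to save states. Under discounting, for instance, if his best response mixes in every state, then a one-state automaton that always defects does equally well. More generally, he can drop any state that he is able to avoid, and merge any two states that no later incentive separates.

The following theorem shows that both kinds of saving can be prevented. It gives the whole interior of $V$ in this example, including points such as $(3.2,\,2)$.

**Theorem 1.** *Suppose that one of the following holds.*

(i) *Each player has at least three actions.*

(ii) *There are action pairs $b^1$ and $b^2$, maximizing $u_1$ and $u_2$ respectively, that either coincide or differ in both coordinates.*

*For every $v$ in the interior of $V$ there is $\delta_0<1$ such that, for every $\delta\in[\delta_0,1]$, the vector $v$ is the payoff of an equilibrium in deterministic-transition automata.*

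*The pair of automata is subgame perfect. It also remains a Nash equilibrium if every state carries a sufficiently small positive cost.*

To treat all two-player games we need a few definitions. A *coding* splits each $A_i$ into two nonempty classes $A_i^0$ and $A_i^1$, and picks a representative from each. We name the representatives $0$ and $1$. The *echo* of an action in $A_i^k$ is the action $k$ of player $j$.

A nonempty rectangle $R=R_1\times R_2\subseteq A$ is *closed* if, for both $i$, the set $R_j$ contains the echo of every action in $R_i$. The rectangles $A$, $\{0,1\}^2$, $\{(0,0)\}$ and $\{(1,1)\}$ are always closed. The *ceiling* of player $i$ under the coding is

$$
U_i=\max_{R\text{ closed}}\ \max_{\alpha_j\in\Delta(R_j)}\ \min_{a_i\in R_i}u_i(a_i,\alpha_j).
$$

**Theorem 2.** *Consider any two-player game as above.*

(a) *If $v$ is in the interior of $V$, and some coding has $U_1>v_1$ and $U_2>v_2$, then the conclusions of Theorem 1 hold for $v$.*

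(b) *Let $\delta<1$, and let $v$ be the payoff of an equilibrium in deterministic-transition automata. Then either $v$ is a Nash equilibrium payoff of the stage game, or some coding has $U_1\ge v_1$ and $U_2\ge v_2$.*

Several ingredients of the proof are borrowed. Lemma 2 adapts the decomposition of payoffs in [1,6]. Letting each player set his opponent's continuation value comes from [5,8,13], and jointly controlled lotteries come from [3]. Bounding the size of a machine by a set of pairwise incompatible states is classical [12]. Part (b) of Theorem 2 starts from the merging argument of [2]. The new step is to embed these devices in a finite automaton in which no best response can avoid a state or confuse two states.

## 2. Proofs and an example

We begin with Theorem 2(a). Fix $v$ and the coding. After translating and rescaling payoffs, we may assume that $v=0$ and that $|u(a)|\le1$ for all $a$, in the Euclidean norm.

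Put $\beta=1-\delta$ if $\delta<1$. If $\delta=1$, let $\beta$ be a positive number of our choice. Throughout the construction $\beta$ is sufficiently small, and the constants in $O(\cdot)$ depend only on the game, the coding and $v$.

A *scheme* is a finite set $Q$ of states, with an initial state $q_0$, that assigns to each $q\in Q$:

- a closed rectangle $R(q)$;
- for each player $i$, a mixed action $\alpha_i(q)$ whose support is exactly $R_i(q)$;
- a successor $T(q,a)\in Q$ for every $a\in A$;
- a *value* $w(q)\in\mathbb R^2$.

A scheme defines a deterministic-transition automaton for each player, and the two automata are always in the same state. The *loss* from playing $a_i$ at $q$ is

$$
d_i(q,a_i)=w_i(q)-\sum_{a_j}\alpha_j(q)(a_j)\big[\beta u_i(a)+\delta w_i(T(q,a))\big].
$$

Fix a player $i$ and a state $q'$. Let $W$ be the smallest set of states that contains $q'$ and has the following property: $p\in W$ whenever for every $a_i\in R_i(p)$ there is $a_j\in R_j(p)$ with $T(p,a)\in W$. We say that $q'$ is *unavoidable* from the states in $W$. This relation is transitive.

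An *echo path* of player $i$ is a sequence of states and actions $a_i^t\in R_i(q_t)$ with $q_{t+1}=T(q_t,a^t)$, where $a_j^t$ is the echo of $a_i^t$. Since the rectangles are closed, $a^t\in R(q_t)$.

We seek a scheme with the following properties for both players.

**(P1)** $d_i(q,a_i)=0$ if $a_i\in R_i(q)$, and $d_i(q,a_i)>0$ otherwise.

**(P2)** Every state is unavoidable from every state.

**(P3)** Two infinite echo paths that start at different states cannot have the same sequence of actions.

**Lemma 1.** *If a scheme satisfies* (P1)–(P3) *and $w(q_0)=0$, then its automata form a subgame perfect pair with payoff $0$. Moreover, there is $\gamma>0$ such that every automaton with fewer than $|Q|$ states earns at most $-\gamma$ against the opponent's automaton.*

**Proof.** Let player $j$ follow the scheme, let player $i$ use any strategy, and let $d^t$ be the loss of player $i$ in period $t$. Then

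$$
\beta\,\mathbf E u_i(a^t)=\mathbf E\big[w_i(q_t)-\delta w_i(q_{t+1})-d^t\big].
$$

For $\delta<1$ his payoff is therefore $w_i(q_0)-\sum_t\delta^t\mathbf E d^t$. For $\delta=1$ his expected average over $N$ periods is $-(\beta N)^{-1}\sum_{t<N}\mathbf E d^t+o(1)$. By (P1), following the scheme is optimal and yields $0$. The optimality argument applies from every state, which gives subgame perfection.

Now let player $i$ use an automaton $M$ with fewer than $|Q|$ states. The pair $(s,q)$ of current states of the two automata is a Markov chain. Call a pair *clean* if, starting from it, the probability of ever incurring a positive loss is zero. Every pair reachable from a clean pair is clean.

We claim that no pair is clean. Suppose that one is. By (P2), for each $q\in Q$ there is then a clean pair $(s,q)$. Hence there are two clean pairs $(s,q)$ and $(s,q')$ with the same $s$ and with $q\ne q'$.

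Choose an action $a_i$ that $M$ plays at $s$ with positive probability. It belongs to both $R_i(q)$ and $R_i(q')$, so its echo $a_j$ has positive probability at both $q$ and $q'$. Choose a state $s'$ to which $M$ moves with positive probability from $s$ on input $a$. Both $(s',T(q,a))$ and $(s',T(q',a))$ are clean. Repeating this step produces two echo paths that violate (P3), and the claim follows.

For $\delta<1$, the claim shows that the payoff of $M$ is negative. The payoff is continuous on the compact set of automata of a given size, so it is bounded away from $0$.

For $\delta=1$, the payoff is $-\beta^{-1}$ times the expected loss under some stationary distribution $\mu$ of the chain. This expected loss is positive, since otherwise every pair in the support of $\mu$ would be clean. It is a continuous function on the compact set of pairs $(M,\mu)$ with $\mu$ stationary for $M$. So it, too, is bounded away from $0$. □

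Such a scheme is thus an equilibrium, and it remains a Nash equilibrium if each state costs at most $\gamma/|Q|$.

Let $D(t)$ be the closed disc of radius $t$ about the origin. Choose $\rho>0$ such that

$$
D(2\rho)\subseteq\operatorname{conv}u(A),\qquad m_i<-2\rho,\qquad U_i>2\rho\quad(i=1,2).
$$

In particular, $\rho\le1/2$.

**Lemma 2.** *For every $w$ with $\rho/2\le|w|\le\rho$ there are a closed rectangle $R$, mixed actions $\alpha_i$ with supports $R_i$, and vectors $(w^a)_{a\in R}$, such that $|w^a|\le|w|-\rho\beta/4$ for all $a\in R$, and*

$$
w_i=\sum_{a_j}\alpha_j(a_j)\big[\beta u_i(a)+\delta w_i^a\big]\qquad(i=1,2,\ \ a_i\in R_i).\tag{1}
$$

*If $R\ne A$, then $w_1,w_2\ge-\rho/2$.*

**Proof.** Put $\lambda=w/|w|$. We will find $R$, $\alpha$ and uniformly bounded vectors $y(a)$ such that, for all $a\in R$ and both $i$,

$$
\sum_{b_j}\alpha_j(b_j)\,y_i(a_i,b_j)=u_i(a_i,\alpha_j),\qquad \lambda\cdot y(a)\ge\tfrac32\rho.\tag{2}
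$$

Then $w^a=(w-\beta y(a))/\delta$ satisfies (1). Since $1/\delta\le1+\beta+O(\beta^2)$, it also satisfies

$$
|w^a|\le|w|+\beta\rho-\tfrac32\beta\rho+O(\beta^2)\le|w|-\rho\beta/4 .
$$

Let $\theta=\rho/4$.

*Case 1: $|\lambda_j|<\theta$ for some $j$.* Then $|\lambda_i|\ge1-\theta$.

If $\lambda_i>0$, use $U_i>2\rho$ to choose a closed $R$ and an $\alpha_j$ with support $R_j$ such that $u_i(a_i,\alpha_j)\ge2\rho$ for all $a_i\in R_i$. Here $w_i>0$ and $w_j\ge-\theta\rho\ge-\rho/2$.

If $\lambda_i<0$, take $R=A$, and use $m_i<-2\rho$ to choose $\alpha_j$ with full support such that $u_i(a_i,\alpha_j)\le-2\rho$ for all $a_i$.

In both cases let $\alpha_i$ be uniform on $R_i$, and set $y(a)=(u_1(a_1,\alpha_2),\,u_2(\alpha_1,a_2))$. The equality in (2) holds, and $\lambda\cdot y(a)\ge2\rho(1-\theta)-\theta\ge\frac32\rho$.

*Case 2: $|\lambda_1|,|\lambda_2|\ge\theta$.* Take $R=A$, and choose $a^*$ with $\lambda\cdot u(a^*)\ge2\rho$. Put $L=2/\theta$ and $\varepsilon=\rho/(4L)$. Let each $\alpha_i$ have full support and give probability $1-\varepsilon$ to $a_i^*$. Set

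$$
y_i(a)=u_i(a)+L\operatorname{sgn}(\lambda_i)\big(\mathbf 1_{\{a_j\ne a_j^*\}}-\varepsilon\big).
$$

The added term has mean zero under $\alpha_j$. We have $\lambda\cdot y(a^*)\ge2\rho-2L\varepsilon$, and $\lambda\cdot y(a)\ge-1+L\theta-2L\varepsilon$ for $a\ne a^*$. Both bounds are at least $\frac32\rho$. □

**Proof of Theorem 2(a).** The scheme has five parts.

- *Trees*, built from Lemma 2, deliver the payoffs.
- *Announcements* round the continuation value to a grid. This keeps the scheme finite while preserving exact indifference.
- *Lotteries* create a small chance of an audit, which neither player can eliminate.
- In an audit, or *recital*, both players have strict incentives to spell out the name of the last announcement state.
- After an audit, a *hub* can send the play back to any part of the scheme.

*Step 1: The grid.* Put

$$
\ell=\lceil\log_2(1/\beta)\rceil,\qquad\pi=(\delta/2)^\ell,\qquad\sigma=\sum_{k=1}^{\ell}(\delta/2)^k .
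$$

Then $\pi\le\beta$ and $1-3\beta\le\sigma\le1$. For $a\in\{0,1\}^2$ let

$$
e(a)=\beta u(a_1,a_1)+\delta\beta u(a_2,a_2),
$$

where $u(k,k)$ is the payoff when both players use their action named $k$. Let $\bar u_i(k)$ be the payoff of player $i$ when he plays $k$ and his opponent mixes equally between $0$ and $1$.

For $c\in(\beta\mathbb Z)^2$ with $|c|\le1$, and for $a,b\in\{0,1\}^2$, define vectors $\bar z(c,a)$ and $z(c,a,b)$ by

$$
\beta u_i(a)+\delta\sigma\,\bar z_i(c,a)+\delta\pi\,e_i(a)=c_i+5\beta a_j,\tag{3}
$$

$$
z_i(c,a,b)=\bar z_i(c,a)-\frac{2\beta}{\delta}\,\bar u_i(b_i).\tag{4}
$$

For $|w|\le1/2$, let $c(w)$ be the grid point with $2\beta\le w_i-c_i(w)<3\beta$ for both $i$. By (3) and (4), the vectors $\bar z(c(w),a)$ and $z(c(w),a,b)$ equal $w+O(\beta)$. Fix $\kappa\ge2$, independent of $\beta$, such that they all lie within $(\kappa-2)\beta$ of $w$.

Let $Z$ consist of the vectors $z(c,a,b)$ that lie in $D(\rho)$, together with the seven vectors

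$$
(0,0),\qquad(-\rho,0),\qquad(0,-\rho),\qquad(\pm\tfrac23\rho,\ \pm\tfrac23\rho).
$$

Then $Z\subseteq D(\rho)$ and $|Z|=O(\beta^{-2})$.

*Step 2: The trees.* For each $z\in Z$, grow a separate tree whose root has value $z$. A node whose value lies in $D(\rho-\kappa\beta)$ is a leaf. Any other node receives a rectangle $R$, mixed actions, and one child of value $w^a$ for each $a\in R$, as in Lemma 2. The successor of the node after $a\in R$ is that child.

Each tree has depth at most $4\kappa/\rho+1$, so there are $O(\beta^{-2})$ nodes in all. The initial state is the root with value $(0,0)$.

At every state of the scheme, an action pair outside the rectangle is punished. If player 1 leaves his part of the rectangle, the play moves to the root with value $(-\rho,0)$. If only player 2 does, it moves to the root with value $(0,-\rho)$.

*Step 3: The other states.* Call $(0,0)$ and $(1,1)$ *matches*, and call $(0,1)$ and $(1,0)$ *mismatches*. A *pure state with letter $k$* is a state with rectangle $\{(k,k)\}$.

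Give the leaves $r$ distinct names $\chi(r)$. The names are binary words of a common length $O(\log(1/\beta))$, and all end in $1$. Write $c(r)$ for $c(w(r))$.

**Announcements.** Each leaf $r$ has rectangle $\{0,1\}^2$. After the action pair $a$, it moves to the lottery state $(r,a,1)$.

**Lotteries.** For each leaf $r$ and each $a\in\{0,1\}^2$ there are states $(r,a,k)$, $1\le k\le\ell$. At each of them both players mix equally between $0$ and $1$.

A mismatch $b$ leads to the root with value $z(c(r),a,b)$. This vector belongs to $Z$ by the choice of $\kappa$. A match leads to $(r,a,k+1)$ if $k<\ell$. If $k=\ell$, it leads to the recital state given by the *codeword* $a_1a_2\chi(r)$.

**Recitals.** The recital states are the nonempty suffixes of codewords, with equal words identified. The word $k\omega$ is a pure state with letter $k$, and its successor is $\omega$. The successor of the one-letter word $1$ is the first state $H$ of the hub.

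**The hub.** List all tree nodes and all states $(r,a,1)$ as $t_1,\dots,t_n$, and call them *targets*. The hub is a cycle of $6n$ states, starting at $H$, with the pattern

$$
(\ast\,0\,1)^{2n-1}(\ast\,0\,0).\tag{5}
$$

Here $0$ and $1$ stand for pure states with those letters, and $\ast$ stands for a *switch*, which has rectangle $\{0,1\}^2$. At every hub state a match in its rectangle leads to the next state of the cycle. The switches, in order, are $G_1,P_1,\dots,G_n,P_n$, so that $H=G_1$.

A mismatch at $G_m$ leads to $t_m$. A mismatch at $P_m$ leads to one of the four roots with value $(\pm\frac23\rho,\pm\frac23\rho)$, chosen as follows. Put $\tilde w^m=w(t_m)$ if $t_m$ is a tree node, and $\tilde w^m=w(r)$ if $t_m=(r,a,1)$. The chosen root has $i$th coordinate $-\frac23\rho$ if $\tilde w_i^m\ge0$, and $\frac23\rho$ otherwise.

*Step 4: Values and indifference.* The values of tree nodes are already fixed. We now choose the other values and the remaining mixed actions so that every action in a rectangle has zero loss.

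Provisionally assign to $H$ a value $x$ in the square $X=[-\rho/2,\rho/2]^2$. At a recital state put

$$
w(k\omega)=\beta u(k,k)+\delta w(\omega),
$$

with $x$ as the value of the empty word. All recital values equal $x+O(\beta\log(1/\beta))$. In particular, their norms are at most $1$.

At a lottery state put

$$
w(r,a,k)=\frac\delta2\big[w(r,a,k+1)+\bar z(c(r),a)\big],\tag{6}
$$

where $w(r,a,\ell+1)$ means the value of the codeword. Either action of player $i$ produces a match with probability $1/2$. By (4), the correction after a mismatch exactly offsets his expected stage payoff. Hence both actions have zero loss. Iterating (6) gives

$$
w(r,a,1)=\sigma\,\bar z(c(r),a)+\pi\big[e(a)+\delta^2w(\chi(r))\big]=w(r)+O(\beta).\tag{7}
$$

Now consider a leaf $r$, and put $f(r)=\delta^3\pi\,w(\chi(r))$. Then $|f(r)|\le\beta$. By (3) and (7),

$$
\beta u_i(a)+\delta w_i(r,a,1)=c_i(r)+5\beta a_j+f_i(r).
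$$

The right side does not depend on $a_i$. Let player $j$ play $1$ with probability

$$
\frac{w_i(r)-c_i(r)-f_i(r)}{5\beta}\in\Big[\frac15,\frac45\Big].
$$

Then both actions of player $i$ have zero loss at $r$.

It remains to treat the hub. Consider a switch whose successors after a match and after a mismatch have values $y$ and $y'$, of norm at most $1$. Suppose that $|y_i-y_i'|\ge\rho/20$ for both $i$. If player $j$ plays $0$ with probability $p$, then the advantage to player $i$ of playing $0$ rather than $1$ is

$$
\delta(2p-1)(y_i-y_i')+\beta g_i(p),
$$

where $g_i$ is a fixed affine function. This expression has a unique zero $p=1/2+O(\beta)$, which depends continuously on $(y,y')$. Use these probabilities at the switch. Both players are then indifferent, and the value that gives zero loss is $(y+y')/2+O(\beta)$.

Compute values backward around the cycle, starting with the value $x$ at the successor of its last state. At a pure state the zero-loss condition changes the value by $O(\beta)$. We claim that the separation $\rho/20$ holds at every switch, and that every $G_m$ receives a value in $X$.

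Suppose that the next $G$-switch after $P_m$ has its value in $X$. Fix $i$, and assume that $\tilde w_i^m\ge0$; the other case is symmetric. Up to errors $O(\beta)$, the $i$th coordinates are as follows.

| Switch | After a match | After a mismatch | Separation at least | Value of the switch |
|---|---|---|---|---|
| $P_m$ | $[-\frac12\rho,\frac12\rho]$ | $-\frac23\rho$ | $\frac16\rho$ | $[-\frac7{12}\rho,-\frac1{12}\rho]$ |
| $G_m$ | $[-\frac7{12}\rho,-\frac1{12}\rho]$ | $[0,\rho]$ | $\frac1{12}\rho$ | $[-\frac7{24}\rho,\frac{11}{24}\rho]$ |

The entry $[0,\rho]$ uses (7) when $t_m$ is a lottery state. For small $\beta$ the table proves the claim. The errors do not accumulate, because each round of the induction starts again from $X$.

The value obtained for $G_1$ is thus a continuous function of $x$ that maps $X$ into itself. By Brouwer's theorem it has a fixed point, which we take as $x$. Together with (1), this makes the loss zero for every action in every rectangle.

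*Step 5: Property* (P1). We check that $w_i(q)\ge-\rho+2\beta$ for both $i$ whenever $R(q)\ne A$.

- At internal tree nodes this follows from the last assertion of Lemma 2.
- At leaves it follows from $\kappa\ge2$.
- At recital and hub states, all coordinates are at least $-\frac7{12}\rho-O(\beta\log(1/\beta))$.
- At lottery states it follows from (6) by backward induction, since $\bar z(c(r),a)\in D(\rho-2\beta)$.

An action outside $R_i(q)$ leads to a root with $i$th coordinate $-\rho$. Its loss is therefore at least $-\rho+2\beta-(\beta-\delta\rho)\ge\beta/2$. This proves (P1).

*Step 6: Property* (P2). At a state with rectangle $\{0,1\}^2$, echoing produces a match. So every echo path descends a tree, runs through a lottery and a recital, and then circles the hub forever, or follows a final part of this route. Hence every hub state is unavoidable from every state.

At $G_m$, whatever player $i$ chooses from $\{0,1\}$, his opponent can produce a mismatch. So every target is unavoidable. Every remaining lottery or recital state is reached by matches from some target $(r,a,1)$, and is unavoidable as well.

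*Step 7: Property* (P3). Fix $a_i$, and let $a$ be the pair formed by $a_i$ and its echo. We claim that $q\mapsto T(q,a)$ is one-to-one on the states with $a_i\in R_i(q)$. These transitions involve no punishment, and no mismatch at a lottery state or a switch. So the possible predecessors are as follows.

- A root has none, and any other tree node has only its parent.
- The state $(r,a',k)$ has only $(r,a',k-1)$, or only $r$ if $k=1$.
- A full codeword has only the last state of its own lottery, since codewords are distinct and of equal length.
- A shorter recital word $\omega$ has only $k\omega$, where $a=(k,k)$.
- A hub state other than $H$ has only the preceding hub state.
- The state $H$ has the last hub state if $a=(0,0)$, and the recital word $1$ if $a=(1,1)$.

This proves the claim.

Suppose now that two infinite echo paths start at different states and have the same actions. By the claim they never meet. Eventually both circle the hub, with a constant offset that is not a multiple of $6n$. We show that at some time one path is at a letter $0$ of (5) while the other is at a letter $1$.

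If the offset is a multiple of $3$, take a time when the first path is at the last letter of $\ast00$. The second is then at the last letter of a block $\ast01$.

Otherwise, one of the paths is ahead of the other by $1$ modulo $3$. Take a time when that path is at the last letter of a block $\ast01$. The other is then at the middle letter of some block, which is $0$.

At such a time no action of player $i$ is allowed on both paths, a contradiction. So (P3) holds, and Lemma 1 completes the proof. □

**Proof of Theorem 1.** An interior point of $V$ satisfies $v_i<\max u_i$. By Theorem 2(a), it suffices to find a coding with $U_i=\max u_i$ for both players.

Let $b^1$ and $b^2$ maximize $u_1$ and $u_2$, chosen as in (ii) if (ii) holds. If they differ in both coordinates, choose a coding in which they are $(0,0)$ and $(1,1)$. If they coincide, make this pair $(0,0)$. In either case the singleton rectangles give the required ceilings.

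Otherwise (i) holds, and the two pairs share exactly one coordinate. By symmetry, assume that $b^1=(a,b)$ and $b^2=(a,b')$ with $b\ne b'$. Make $b^2$ the pair $(0,0)$, put $b$ in the class $A_2^0$, and let a third action of player 2 represent $A_2^1$. The rectangles $\{a\}\times\{b,b'\}$ and $\{(a,b')\}$ are closed. They give $U_1=u_1(b^1)$ and $U_2=u_2(b^2)$. □

**Proof of Theorem 2(b).** If both players have at least three actions, the coding just constructed satisfies the conclusion. So assume that $A_1=\{0,1\}$, and let $(M_1,M_2)$ be the equilibrium.

Since the transitions of $M_j$ are deterministic, player $i$ faces a fully observed discounted Markov decision problem on its states. For a state $s$ of $M_j$, let $F_i(s)$ be the value of this problem and $O_i(s)$ its set of optimal actions. Let $\alpha_j(s)$ be the mixed action of $M_j$, with support $S_j(s)$.

By Blackwell [4], player $i$ has a best response that tracks the state of $M_j$ and plays any fixed selection from $O_i$. So each automaton is no larger than the other, and the two have the same size $N$.

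Every state is visited with positive probability, since otherwise it could be deleted. Call two states, one of each automaton, *partners* if they occur together with positive probability. For partners $s$ of $M_1$ and $t$ of $M_2$, optimality gives

$$
S_1(s)\subseteq O_1(t),\qquad S_2(t)\subseteq O_2(s).
$$

For any two states $s,s'$ of $M_j$ we also have

$$
O_i(s)\cap O_i(s')\ne\emptyset\quad\Longrightarrow\quad S_j(s)\cap S_j(s')\ne\emptyset.\tag{8}
$$

Otherwise the tracking automaton could merge $s$ and $s'$, play a common optimal action there, and infer the true state from the action of player $j$. This would be a best response of size $N-1$.

Finally, let $s$ maximize $F_i$. For $a_i\in O_i(s)$ we have $F_i(s)\le(1-\delta)u_i(a_i,\alpha_j(s))+\delta F_i(s)$. Hence

$$
u_i(a_i,\alpha_j(s))\ge F_i(s)\ge v_i\qquad\text{for all }a_i\in O_i(s).\tag{9}
$$

If $N=1$, the automata play a Nash equilibrium of the stage game. Suppose that $N\ge2$. No constant action is then a best response for player 1. So for each $k\in\{0,1\}$ there is a state $t^k$ of $M_2$ with $O_1(t^k)=\{k\}$.

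Let $B^k$ be the union of the sets $O_2(s)$ over the states $s$ of $M_1$ with $S_1(s)=\{k\}$. By (8), $B^0$ and $B^1$ are disjoint. By considering a partner, we see that $S_2(t)\subseteq B^k$ whenever $O_1(t)=\{k\}$. In particular, both sets are nonempty. Take classes $A_1^k=\{k\}$ and $A_2^k\supseteq B^k$. It remains to choose the representatives of player 2.

Let $s^*$ maximize $F_2$. If $S_1(s^*)=\{k\}$, choose the representative of $A_2^k$ from $O_2(s^*)$. Then (9) and the rectangle $\{(k,k)\}$ give $U_2\ge v_2$.

If instead $S_1(s^*)=\{0,1\}$, a partner $t$ of $s^*$ has $O_1(t)=\{0,1\}$. By (8), $S_2(t)$ meets both $S_2(t^0)$ and $S_2(t^1)$. So $O_2(s^*)$ meets both classes, and we choose both representatives from it. Then (9) and the rectangle $\{0,1\}^2$ give $U_2\ge v_2$.

Let $t^*$ maximize $F_1$. If $O_1(t^*)=\{0,1\}$, use the rectangle $A$. If $O_1(t^*)=\{k\}$, use the closed rectangle $\{k\}\times A_2^k$, whose second factor contains $S_2(t^*)$. In both cases (9) gives $U_1\ge v_1$. □

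**Example 2** (A binding ceiling). The following game shows that the hypothesis of Theorem 1 cannot simply be dropped.

| | $L$ | $R$ |
|---|---|---|
| $T$ | $3,1$ | $1,3$ |
| $B$ | $0,0$ | $0,0$ |

Here $m_1=1$ and $m_2=0$, so $(1.9,\,1.9)$ is in the interior of $V$. The only Nash equilibrium payoff of the stage game is $(1,3)$.

A coding amounts to a choice of diagonal. The closed rectangles are then the two cells on that diagonal and the whole matrix. The diagonal through $(T,L)$ has $U_2=1$, and the diagonal through $(T,R)$ has $U_1=1$. By Theorem 2(b), under discounting no equilibrium in deterministic-transition automata gives both players more than $1$.

## 3. Interpretation and discussion

1. *Who benefits from the randomization.* In [10], a decision-maker randomizes because this improves the performance of his own simple plan. Here neither player gains from his own randomization: any deterministic selection from his rectangles is a best response of the same size. Randomization matters because it keeps every state of the *opponent's* automaton in use. It brings each state onto the path of play, and it exposes any attempt to let one state do the work of two.

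2. *Audits can be rare.* A lottery ends in an audit with probability $2^{-\ell}\le\beta$, and the construction works with any larger $\ell$ as well. Under lexicographic preferences, any positive chance of being tested is enough to make a state worth keeping. If states have a positive cost, rarer audits may require that cost to be smaller.

3. *Minimality at every date.* Rubinstein [14] required that a player never be able to discard a state as the game goes on. The proof of Lemma 1 shows that our automata pass a test of this kind. After every history, each is a smallest best response to the continuation of the other. Under discounting they have $O\big((1-\delta)^{-2}\log\frac1{1-\delta}\big)$ states.

4. *The measure of complexity.* Like [2] and [10], we count only states. If randomization itself were charged for, even lexicographically, each player would switch to a deterministic selection, and our equilibria would disappear. For the games in Theorem 1, then, the restrictions found in [2] do not follow from the wish to save states alone. They also rely on randomization being unavailable or costly.

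5. *Open problems.*

(a) Which payoffs can be sustained if actions are selected deterministically and only transitions are random?

(b) Do the ceilings of Theorem 2(b) persist when transitions may also be random, so that a player cannot observe his opponent's state?

(c) Which boundary points of $V$ are attained exactly, and what is the analogue of Theorem 2 for more than two players?
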